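# Partial impulse observability of linear descriptor systems with smooth time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Berger and Tomar (Systems & Control Letters 168, 105352, 2022) characterized partial impulse observability of constant descriptor systems in $n$ variables by a rank test with $n+1$ blocks and by a Wong sequence. We extend the rank test to rectangular systems with arbitrary smooth coefficients, without solvability or constant rank assumptions. At each time a single rank test is necessary and sufficient, and its number of blocks is determined by the Taylor series of the coefficients. Outside a nowhere dense set of times we also obtain a Wong sequence criterion and a block number that depends only on $n$ and two ranks. The latter sharpens the known test for constant coefficients. Both block numbers are attained by examples. For integer polynomial coefficients the property is decidable, although the rank test may need exponentially many blocks.

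**Keywords:** Time-varying descriptor systems, Partial impulse observability, Singular times, Wong sequences

## 1. Introduction

This paper deals with descriptor systems

$$
E(t)\dot x=A(t)x,\qquad y=C(t)x,\qquad z=L(t)x, \tag{1}
$$

whose coefficients are smooth ($\mathscr C^\infty$) real matrix functions on $\mathbb R$ of sizes $m\times n$, $m\times n$, $p\times n$ and $r\times n$, respectively. The output $y$ is measured, and $z$ collects the combinations of the semistate $x$ that are to be estimated. Solutions need not be unique, and all ranks may change with time.

For constant coefficients, Darouach [1] introduced partial impulse observability as a hypothesis for functional observer design: an impulse-free $y$ should force an impulse-free $z$. He proposed a rank test with two block columns. Jaiswal, Berger and Tomar [2] refuted that test and found a correct one.

As in [2], we work with Trenn's piecewise-smooth distributions [3] and write $x[t]$ for the impulsive part of $x$ at $t$. Let $\mathscr B_\tau$ be the set of such triples $(x,y,z)$ that satisfy (1) on $[\tau,\infty)$. Their values before $\tau$ are unrestricted.

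**Definition 1.** System (1) is *partially impulse observable* if, for every $\tau\in\mathbb R$ and every $(x,y,z)\in\mathscr B_\tau$,

$$
\big(\forall t\ge\tau:\ y[t]=0\big)\ \Longrightarrow\ \big(\forall t\ge\tau:\ z[t]=0\big).
$$

It is *partially impulse observable at $\tau$* if $y[\tau]=0$ implies $z[\tau]=0$ for all $(x,y,z)\in\mathscr B_\tau$.

For constant coefficients the initial time is irrelevant, and the first notion is that of [2]. Put

$$
\bar E=\begin{bmatrix}E\\0\end{bmatrix},\qquad \bar A=\begin{bmatrix}A\\C\end{bmatrix}.
$$

In the constant case, let $\mathcal F_l$ be the matrix of $l\times l$ blocks with $\bar E$ on the diagonal, $\bar A$ on the superdiagonal and zeros elsewhere. Let $\mathcal F_{l,L}$ be the same matrix with $\left[\begin{smallmatrix}C\\L\end{smallmatrix}\right]$ in place of $C$.

**Theorem 1** ([2, Thm. 3]). *For constant coefficients, each of the following is equivalent to partial impulse observability:*

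- $\operatorname{rank}\mathcal F_l=\operatorname{rank}\mathcal F_{l,L}$ *for all* $l\ge n+1$;
- $\operatorname{rank}\mathcal F_{n+1}=\operatorname{rank}\mathcal F_{n+1,L}$;
- $\mathcal W^*\cap\bar A^{-1}(\operatorname{im}\bar E)\subseteq\ker L$, *where $\mathcal W^*$ is the limit of $\mathcal W^0=\{0\}$, $\mathcal W^{i+1}=\bar E^{-1}(\bar A\mathcal W^i)$.*

We remove the assumption of constant coefficients and reduce the number of blocks. Once derivatives of the coefficients are included in $\mathcal F_l$, one rank test decides partial impulse observability at any given time $\tau$ (Theorem 3). At *regular* times, which include an open dense set, it suffices to take

$$
l_*(\tau)=2+\min\left\{\operatorname{rank}E(\tau),\ n-\operatorname{rank}\begin{bmatrix}C(\tau)\\L(\tau)\end{bmatrix}\right\} \tag{2}
$$

blocks. For constant coefficients all times are regular, and $l_*\le n+1$ whenever $L\ne0$. The main difficulty lies at the remaining, *singular* times, where no bound in terms of the dimensions exists. There we give a formula that involves vanishing orders and integer roots of indicial polynomials. For integer polynomial coefficients it yields a uniform bound and a decision procedure (Theorem 4).

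The closest earlier result is Theorem 1. For regular constant pencils and $L=I$, Yan [4] had already related the kernel of $\mathcal F_l$ to unobservable impulses of bounded order, and Lemma 1 extends that observation. Impulse observability of the full semistate of time-varying systems was studied under solvability hypotheses in [5]; see also [6]. We know of no earlier criterion for time-varying systems that covers a general $L$ and singular times. Our tools are adapted from derivative arrays [7], differential operators over function fields [8], and the staircase and quasi-Kronecker forms of constant pencils [9, 10]. The link between point-supported solutions, Laurent series and indicial equations is classical; see [11].

Section 2 sets up the algebraic framework, and Section 3 shows that two direct extensions of Theorem 1 fail. The criteria are proved in Section 4. Their sharpness is shown by examples in Section 5, and Section 6 concludes.

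Throughout, $M^{-1}\mathcal V$ denotes a pre-image, $\operatorname{adj}M$ the adjugate and $\delta_\tau$ the Dirac distribution at $\tau$. A prime or $\partial$ denotes differentiation, and $\circ$ denotes composition of differential operators. Matrix blocks may be empty.

## 2. Preliminaries

Fix $\tau\in\mathbb R$ and put $s=t-\tau$. Let $\mathcal O=\mathbb R[[s]]$ be the ring of formal power series and $K=\mathbb R((s))$ the field of formal Laurent series. Smooth functions act on $K$ through their Taylor series at $\tau$. For a matrix $M$ over $\mathcal O$ we write $M(\tau)$ for its constant term, so $\operatorname{rank}M(\tau)\le\operatorname{rank}_KM$.

For a matrix or vector $M$ over $K$, let $\nu(M)$ be the lowest exponent of $s$ that occurs, with $\nu(0)=\infty$. Its *pole order* is $\operatorname{pol}M=\max\{0,-\nu(M)\}$. We have

$$
\operatorname{pol}(Mx)\le\operatorname{pol}M+\operatorname{pol}x,\qquad \operatorname{pol}x'\le\operatorname{pol}x+1,
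$$

with equality in the second estimate if $x$ has a pole.

Let $D=\bar E\partial-\bar A$. From now on $\mathcal F_l$ is the block upper triangular matrix function with blocks

$$
(\mathcal F_l)_{ii}=\bar E,\qquad
(\mathcal F_l)_{ij}=\binom ji\bar E^{(j-i)}+\binom{j-1}{i}\bar A^{(j-i-1)}\quad(i<j), \tag{3}
$$

where $0\le i,j\le l-1$. As before, $\mathcal F_{l,L}$ arises by appending $L$ to $C$. For constant coefficients these are the matrices of Theorem 1. The test with $l$ blocks is

$$
\operatorname{rank}\mathcal F_l(\tau)=\operatorname{rank}\mathcal F_{l,L}(\tau). \tag{$R_l$}
$$

**Definition 2.** A vector $x\in K^n$ is *hidden* if $Dx+s^{-1}\bar E(\tau)v_0$ has no pole for some $v_0\in\mathbb R^n$.

**Lemma 1.**

(i) *System (1) is partially impulse observable if, and only if, it is so at every time.*

(ii) *It is partially impulse observable at $\tau$ if, and only if, $\operatorname{pol}(Lx)=0$ for every hidden $x$.*

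(iii) *$(R_l)$ holds if, and only if, $\operatorname{pol}(Lx)=0$ for every hidden $x$ with $\operatorname{pol}x\le l-1$.*

**Proof.** For a piecewise-smooth distribution $x$ and a smooth matrix $M$, we have $(Mx)[\tau]=Mx[\tau]$ and $\dot x[\tau]=v_0\delta_\tau+(x[\tau])'$, where $v_0=x(\tau+)-x(\tau-)$; see [3]. Hence, if $(x,y,z)\in\mathscr B_{t_0}$ with $t_0\le\tau$ and $y[\tau]=0$, then $X=x[\tau]$ satisfies

$$
\bar Ev_0\delta_\tau+DX=0, \tag{4}
$$

and $z[\tau]=LX$.

Conversely, let $v_0\in\mathbb R^n$ and a distribution $X$ supported at $\tau$ satisfy (4). Put $x=X-v_0\mathbf 1_{(-\infty,\tau)}$, $y=Cx$ and $z=Lx$. Then $(x,y,z)\in\mathscr B_\tau$, the output $y$ has no impulse at any time, and $z[\tau]=LX$. Thus partial impulse observability at $\tau$ means that (4) implies $LX=0$. Partial impulse observability means that this holds for every $\tau$, which proves (i).

The map $\delta_\tau^{(j)}\mapsto(-1)^jj!\,s^{-j-1}$ identifies the distributions supported at $\tau$ with $K/\mathcal O$. It commutes with differentiation. It also commutes with multiplication by smooth functions, since $s\delta_\tau=0$ and $s\delta_\tau^{(j)}=-j\delta_\tau^{(j-1)}$. Solutions $X$ of (4) correspond to hidden vectors, which gives (ii).

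Vectors of pole order at most $l-1$ correspond to $X=\sum_{j=1}^{l-1}v_j\delta_\tau^{(j-1)}$. Put $v=((-1)^jv_j)_{j=0}^{l-1}$. By Leibniz' rule,

$$
M\delta_\tau^{(j)}=\sum_{i=0}^j(-1)^{j-i}\binom jiM^{(j-i)}(\tau)\,\delta_\tau^{(i)}. \tag{5}
$$

The coefficient of $\delta_\tau^{(i)}$ in (4) is therefore $(-1)^i$ times block $i$ of $\mathcal F_l(\tau)v$. So (4) means $v\in\ker\mathcal F_l(\tau)$, and (4) together with $LX=0$ means $v\in\ker\mathcal F_{l,L}(\tau)$. This proves (iii). ∎

In particular, $(R_{l+1})$ implies $(R_l)$.

**Definition 3.** The *Wong sequence at $\tau$* consists of the following subsets of $K^n$:

$$
\mathcal W^0=\{0\},\qquad \mathcal W^{i+1}=\bar E^{-1}(D\mathcal W^i).
$$

We put $\mathcal W^*=\bigcup_i\mathcal W^i$ and $\mathcal U^i=\mathcal W^i\cap\bar A^{-1}(\operatorname{im}_K\bar E)$, and define $\mathcal U^*$ likewise.

By induction, the $\mathcal W^i$ form an increasing sequence of real vector spaces. Although $D$ is not $K$-linear, they are also $K$-subspaces.

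**Lemma 2.** *Let $l\ge1$.*

(i) *$\mathcal W^l$ is the projection of $\ker_K\mathcal F_l$ onto its first block. In particular, it is a $K$-subspace, and $\mathcal W^*=\mathcal W^n$.*

(ii) *$\operatorname{rank}_K\mathcal F_l=\operatorname{rank}_K\mathcal F_{l,L}$ if, and only if, $\mathcal U^{l-1}\subseteq\ker_KL$.*

(iii) *If $\mathcal U^*\subseteq\ker_KL$, then every column $V\in K[\partial]^n$ of differential operators with $D\circ V=0$ satisfies $LV=0$.*

**Proof.** Every $V\in K[\partial]^n$ of order at most $l-2$ has unique representations

$$
V=\sum_{j=1}^{l-1}\partial^{j-1}\circ v_j=\sum_{j=1}^{l-1}w_j\partial^{j-1},\qquad v_j,w_j\in K^n.
$$

For $v_0=w_0\in K^n$ consider the operator equation

$$
\bar Ev_0+D\circ V=0. \tag{6}
$$

The identity $M\partial^j=\sum_i(-1)^{j-i}\binom ji\partial^i\circ M^{(j-i)}$ has the same form as (5). As in Lemma 1, it shows that (6) means $((-1)^jv_j)_j\in\ker_K\mathcal F_l$. This vector lies in $\ker_K\mathcal F_{l,L}$ exactly when, in addition, $LV=0$.

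In the second representation, (6) reads

$$
\bar Ew_{l-1}=0,\qquad \bar Ew_j=-Dw_{j+1}\quad(0\le j\le l-2),
$$

and $LV=0$ means $Lw_j=0$ for all $j\ge1$. The possible values of $w_0$ are exactly the elements of $\mathcal W^l$. An increasing sequence of subspaces of $K^n$ given by a fixed recursion is stationary after at most $n$ steps, so (i) follows.

Next, $Dw\in\operatorname{im}_K\bar E$ is equivalent to $\bar Aw\in\operatorname{im}_K\bar E$. Hence $w_j\in\mathcal U^{l-j}\subseteq\mathcal U^{l-1}$ for $j\ge1$, and for $l\ge2$ every element of $\mathcal U^{l-1}$ occurs as $w_1$. This gives (ii), the case $l=1$ being trivial. Taking $v_0=0$ and $l$ large gives (iii). ∎

The next form takes over the role that the Kronecker form plays in [2].

**Lemma 3.** *There are square matrices $Q,S$ over $\mathcal O$, nonsingular over $K$, and an integer $0\le\kappa\le n$ such that*

$$
\tilde D:=S\circ D\circ Q=
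\begin{bmatrix}
-A_1&D_{12}&\cdots&D_{1,\kappa+1}\\
&\ddots&\ddots&\vdots\\
&&-A_\kappa&D_{\kappa,\kappa+1}\\
&&&D_\infty
\end{bmatrix},\qquad D_\infty=E_\infty\partial-A_\infty. \tag{7}
$$

*All blocks have coefficients in $\mathcal O$ and order at most one. The $A_i$ are matrices of full row rank over $K$, and $E_\infty$ has full column rank over $K$.*

**Proof.** Let $\kappa$ be the least index with $\mathcal W^\kappa=\mathcal W^{\kappa+1}$. By Lemma 2(i) and Cramer's rule, $\mathcal W^i$ is spanned by vectors whose entries are $0$, $1$ or signed minors of $\mathcal F_i$. From these vectors select blocks $Q_1,\dots,Q_\kappa$ such that the columns of $[Q_1,\dots,Q_i]$ form a basis of $\mathcal W^i$ for each $i$. Complete them by a block $Q_{\kappa+1}$ of unit vectors to a nonsingular matrix $Q$.

Put $\mathcal Y^i=D\mathcal W^i$, and write $DQ_i$ for the matrix $\bar EQ_i'-\bar AQ_i$. For $1\le i\le\kappa$ we have $\bar E\mathcal W^i\subseteq\mathcal Y^{i-1}$ and $D(Q_ic)=(DQ_i)c+\bar EQ_ic'$. Consequently,

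$$
\mathcal Y^i=\mathcal Y^{i-1}+\operatorname{im}_K(DQ_i),
$$

and the $\mathcal Y^i$ are $K$-subspaces. Select columns $T_i$ of $DQ_i$ such that $[T_1,\dots,T_i]$ gives a basis of $\mathcal Y^i$. Complete these blocks by unit vectors to a nonsingular matrix $T$, and let $S=\operatorname{adj}T$.

Block column $i$ of $\tilde D$ is $S\bar EQ_i\partial+S(DQ_i)$. For $i\le\kappa$, the columns of $\bar EQ_i$ lie in $\mathcal Y^{i-1}$, and those of $DQ_i$ span $\mathcal Y^i$ modulo $\mathcal Y^{i-1}$. This gives the shape (7) and the full row rank of $A_i$. Finally, $E_\infty\xi=0$ implies $\bar EQ_{\kappa+1}\xi\in\mathcal Y^\kappa$. Then $Q_{\kappa+1}\xi\in\mathcal W^{\kappa+1}=\mathcal W^\kappa$, so $\xi=0$. ∎

**Definition 4.** The time $\tau$ is *regular* if both of the following hold, and *singular* otherwise.

- For some form (7), every $A_i(\tau)$ with $i\le\kappa$ has full row rank and $E_\infty(\tau)$ has full column rank.
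- For $l\le n+2$, the ranks of $\mathcal F_l(\tau)$ and $\mathcal F_{l,L}(\tau)$ equal the ranks of $\mathcal F_l$ and $\mathcal F_{l,L}$ over $K$, respectively.

**Lemma 4.** *The set of singular times is nowhere dense. It is discrete for real analytic coefficients, finite for polynomial coefficients, and empty for constant coefficients.*

**Proof.** The construction in Lemma 3 depends on $\tau$ only through selections of rows and columns, and only finitely many selections are possible. Each selection expresses the coefficients of $\tilde D$ as polynomials in the entries of $E,A,C$ and their derivatives.

Let $\Phi$ be the finite set of smooth functions consisting of all minors of these coefficient matrices, for all selections, and all minors of $\mathcal F_l$ and $\mathcal F_{l,L}$ for $l\le n+2$. Suppose that $\tau$ is not a boundary point of the zero set of any $\varphi\in\Phi$. Then every $\varphi\in\Phi$ with a nonzero Taylor series at $\tau$ satisfies $\varphi(\tau)\neq0$, so $\tau$ is regular. The union of these finitely many boundaries has the stated property in each case. ∎

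Finally, we recall indicial polynomials. For a nonzero scalar operator $\omega=\sum_jb_j\partial^j$ with $b_j\in K$, put

$$
h(\omega)=\min_j\big(\nu(b_j)-j\big),\qquad
\chi_\omega(\lambda)=\sum_j\gamma_j\,\lambda(\lambda-1)\cdots(\lambda-j+1),
$$

where $\gamma_j$ is the coefficient of $s^{h(\omega)+j}$ in $b_j$. The polynomial $\chi_\omega$ is nonzero, and its degree is at most the order of $\omega$. Comparing lowest terms shows that, for $0\ne f\in K$,

$$
\chi_\omega(\nu(f))\ne0\ \Longrightarrow\ \nu(\omega f)=\nu(f)+h(\omega). \tag{8}
$$

Let $\theta(\omega)$ be the largest integer $k\ge1$ with $\chi_\omega(-k)=0$, or $0$ if there is none.

## 3. Counterexamples

Applying Theorem 1 to the coefficients frozen at each time gives a condition that is neither necessary nor sufficient. To see this, take

$$
\dot x_1=x_3,\qquad \dot x_2-t\dot x_1=\varepsilon x_1,\qquad y=0,\qquad z=x_2-tx_1 .
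$$

Here $x_1$ is an arbitrary distribution and $\dot z=(\varepsilon-1)x_1$. The system is therefore partially impulse observable exactly when $\varepsilon=1$. Each frozen system satisfies $\dot z=\varepsilon x_1$, so it is partially impulse observable exactly when $\varepsilon=0$.

Using the matrices (3) with $n+1$ blocks does not work either. For an integer $k\ge1$, take the scalar system

$$
t\dot x=-kx,\qquad y=0,\qquad z=x. \tag{9}
$$

At $\tau\ne0$, hidden vectors have no pole. At $\tau=0$, they form the set $\mathbb Rs^{-k}+\mathcal O$. By Lemma 1, $(R_l)$ holds at every time for all $l\le k$. Nevertheless $x=\delta_0^{(k-1)}$ solves (9). Thus no number of blocks that depends only on the dimensions can be sufficient.

## 4. Main result

By Lemma 1, we have to bound the pole order of some hidden vector that produces a pole in $Lx$, whenever such a vector exists. Hidden vectors themselves can have arbitrarily high pole order when (1) is underdetermined. We therefore subtract exact solutions of $Dx=0$ to lower the order.

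Fix any form (7) and right inverses $G_i$ of $A_1,\dots,A_\kappa$ over $K$. Put

$$
\alpha=\sum_{i=1}^\kappa\operatorname{pol}G_i .
$$

Partition $u\in K^n$ according to (7). Define a differential operator $P$ by $(Pu)_{\kappa+1}=0$ and

$$
(Pu)_i=(I-G_iA_i)u_i+G_i\sum_{j>i}D_{ij}(Pu)_j,\qquad i=\kappa,\dots,1. \tag{10}
$$

It has order at most $\kappa-1$, and $P=0$ if $\kappa=0$. From $A_iG_i=I$ and downward induction on $i$ we obtain

$$
\tilde D\circ P=0,\qquad \operatorname{pol}(Pu)\le\operatorname{pol}u+\kappa+\alpha. \tag{11}
$$

If $\tilde Du=0$, then $\sum_{j>i}D_{ij}u_j=A_iu_i$. Another downward induction therefore gives

$$
\tilde Du=0\ \text{ and }\ u_{\kappa+1}=0\ \Longrightarrow\ Pu=u. \tag{12}
$$

Let $\Lambda=LQ\circ P$. If $\Lambda=0$, put $\beta=0$. Otherwise let $\beta$ be the least $k\ge1$ such that $\Lambda(s^{-k}e)$ has a pole for some unit vector $e$. With $q$ the number of columns of $E_\infty$, put

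$$
\mu=\sup\{\operatorname{pol}\xi:\ \xi\in K^q,\ \operatorname{pol}(D_\infty\xi)\le1\}.
$$

To bound $\mu$ when $q\ge1$, choose $q$ rows $\hat E\partial-\hat A$ of $D_\infty$ with $a:=\det\hat E\ne0$, and put $\Gamma=(\operatorname{adj}\hat E)\hat A$. For each $i\le q$ define row vectors

$$
c_0=e_i^\top,\qquad c_{j+1}=ac_j'+c_j\Gamma. \tag{13}
$$

The $q+1$ rows $c_0,\dots,c_q$ have length $q$. Hence $\sum_{j=0}^qf_jc_j=0$ for some $f_j\in\mathcal O$, not all zero, and the nonzero $f_j$ may be taken as signed minors of the matrix with these rows. Set

$$
\omega_i=\sum_{j=0}^qf_j(a\partial)^j .
$$

This operator is nonzero, because the $(a\partial)^j$ have different orders.

**Lemma 5.** *The numbers $\beta$ and $\mu$ are finite. More precisely:*

(i) *If $\omega$ is a nonzero entry of $\Lambda$, then $\beta\le\max\{h(\omega),0\}+\kappa$.*

(ii) *If $q=0$ or $E_\infty(\tau)$ has full column rank, then $\mu=0$. Otherwise*

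$$
\mu\le\max_{1\le i\le q}\max\{h(\omega_i)+1,\ \theta(\omega_i)\}.
$$

**Proof.** (i) The polynomial $\chi_\omega$ has at most $\kappa-1$ roots. Among the $\kappa$ integers following $\max\{h(\omega),0\}$ there is thus a $k$ with $\chi_\omega(-k)\ne0$. By (8), $\nu(\omega s^{-k})=h(\omega)-k<0$.

(ii) The case $q=0$ is trivial. If $E_\infty(\tau)$ has full column rank and $\operatorname{pol}\xi=k\ge1$, then $\operatorname{pol}(D_\infty\xi)=k+1\ge2$. Hence $\mu=0$.

Otherwise $a(\tau)=0$, so $a\partial$ does not increase pole orders. Let $\operatorname{pol}(D_\infty\xi)\le1$. Then $a\xi'=\Gamma\xi+g$ with $\operatorname{pol}g\le1$. By (13),

$$
(a\partial)^j\xi_i=c_j\xi+g_j,\qquad\text{where } g_0=0,\quad g_{j+1}=c_jg+ag_j'.
$$

All $g_j$ have pole order at most one, and hence so has $\omega_i\xi_i=\sum_jf_jg_j$. If $k=\operatorname{pol}\xi_i>\theta(\omega_i)$, then (8) gives $h(\omega_i)-k\ge-1$, as required. ∎

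**Theorem 2.** *If $Lx$ has a pole for some hidden $x$, then this happens for a hidden $x$ with*

$$
\operatorname{pol}x\le\kappa+\alpha+\max\{\mu,\beta\}.
$$

**Proof.** Suppose first that $\Lambda\ne0$. Take $x=QP(s^{-\beta}e)$ with $e$ as in the definition of $\beta$. By (11) and the nonsingularity of $S$, we have $Dx=0$ and $\operatorname{pol}x\le\beta+\kappa+\alpha$. So $x$ is hidden, and $Lx=\Lambda(s^{-\beta}e)$ has a pole.

Now suppose that $\Lambda=0$, and let $x$ be hidden with $\operatorname{pol}(Lx)>0$. Put $\tilde x=Q^{-1}x$ and $g=\tilde D\tilde x=SDx$. Since $S$ has entries in $\mathcal O$, we have $\operatorname{pol}g\le1$. The last block row of (7) then gives $\operatorname{pol}\tilde x_{\kappa+1}\le\mu$. Define

$$
\hat x_{\kappa+1}=\tilde x_{\kappa+1},\qquad
\hat x_i=G_i\Big(\sum_{j>i}D_{ij}\hat x_j-g_i\Big),\quad i=\kappa,\dots,1.
$$

Then $\tilde D\hat x=g$. Step $i$ raises the bound on the pole order by at most $1+\operatorname{pol}G_i$, so $\operatorname{pol}\hat x\le\mu+\kappa+\alpha$.

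The difference $u=\tilde x-\hat x$ satisfies $\tilde Du=0$ and $u_{\kappa+1}=0$. Thus $D(Qu)=0$, and (12) gives $LQu=\Lambda u=0$. It follows that

$$
D(Q\hat x)=Dx,\qquad LQ\hat x=Lx.
$$

Hence $Q\hat x$ is hidden and $LQ\hat x$ has a pole. Since $Q$ has entries in $\mathcal O$, we also have $\operatorname{pol}(Q\hat x)\le\mu+\kappa+\alpha$. ∎

We can now prove the extension of Theorem 1.

**Theorem 3.** *Let $E,A,C,L$ be smooth, let $\tau\in\mathbb R$, and put*

$$
l(\tau)=1+\kappa+\alpha+\max\{\mu,\beta\} \tag{14}
$$

*for any choice of the form (7) and of the right inverses $G_i$. Then (a), (b) and (c) are equivalent:*

(a) *System (1) is partially impulse observable at $\tau$.*

(b) *$(R_l)$ holds for all $l\ge1$.*

(c) *$(R_l)$ holds for $l=l(\tau)$.*

*If $\tau$ is regular, they are also equivalent to each of the following:*

(d) *$(R_l)$ holds for the number $l=l_*(\tau)$ in (2).*

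(e) $\mathcal W^*\cap\bar A^{-1}(\operatorname{im}_K\bar E)\subseteq\ker_KL$.

*If the coefficients are real analytic, then (1) is partially impulse observable if, and only if, (d) holds at one regular time and (c) holds at each singular time.*

**Proof.** Lemma 1 gives (a) ⇔ (b), and (b) contains (c) and (d). The implication (c) ⇒ (a) follows from Theorem 2 and Lemma 1. Now let $\tau$ be regular.

(d) ⇒ (e): Since $l_*(\tau)\le n+2$, regularity and Lemma 2(ii) give $\mathcal U^{l_*(\tau)-1}\subseteq\ker_KL$. Suppose that (e) fails, and let $k$ be the least index with $\mathcal U^k\not\subseteq\ker_KL$. Then $k\ge l_*(\tau)$.

We have $\mathcal W^{i+1}=\bar E^{-1}(D\mathcal U^i)$. Thus the sequence $\mathcal U^i$ is stationary as soon as two consecutive terms agree, and therefore

$$
\{0\}=\mathcal U^0\subsetneq\dots\subsetneq\mathcal U^k,\qquad
\ker_KE=\mathcal W^1\subsetneq\dots\subsetneq\mathcal W^k .
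$$

The condition $\bar Aw\in\operatorname{im}_K\bar E$ forces $Cw=0$. Hence $\mathcal U^{k-1}\subseteq\ker_KC\cap\ker_KL$, and the first chain gives

$$
k-1\le n-\operatorname{rank}\begin{bmatrix}C(\tau)\\L(\tau)\end{bmatrix}.
$$

The second chain gives $k-1\le\operatorname{rank}_KE$. This rank equals $\operatorname{rank}E(\tau)$ by regularity, because $\mathcal F_1=\bar E$. So $k\le l_*(\tau)-1$, a contradiction.

(e) ⇒ (a): Use a form (7) as in Definition 4. The $G_i$ can then be chosen over $\mathcal O$, so $\alpha=0$. Lemma 5 gives $\mu=0$. Since $D\circ Q\circ P=0$, Lemma 2(iii) gives $\Lambda=0$ and thus $\beta=0$. For these choices $l(\tau)=\kappa+1\le n+1$. By Lemma 2(ii) and regularity, $(R_{\kappa+1})$ holds, and (a) follows from (c) ⇒ (a).

Finally, by Lemma 2, (e) is equivalent to $\operatorname{rank}_K\mathcal F_{n+1}=\operatorname{rank}_K\mathcal F_{n+1,L}$. For analytic coefficients these ranks do not depend on $\tau$, by the identity theorem. So (a) holds at all regular times or at none, and Lemma 1(i) completes the proof. ∎

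**Remark 1.** Since $(R_{l+1})$ implies $(R_l)$, any larger number of blocks may be used in (c) and (d). In particular, $\mu$ and $\beta$ may be replaced by the bounds of Lemma 5.

**Remark 2.** For constant coefficients every time is regular, and by Lemma 2(i) our $\mathcal W^i$ are the $K$-spans of the usual Wong spaces. Theorem 3 therefore contains Theorem 1 and replaces $n+1$ by (2). If $\left[\begin{smallmatrix}C\\L\end{smallmatrix}\right]$ has full column rank, then $l_*=2$ and the test proposed in [1] is correct. For $L=I$ it is the classical test for impulse observability [12].

For general smooth coefficients, (14) is not an algorithm, since one has to know which minors have zero Taylor series. For integer polynomial data this can be decided.

**Theorem 4.** *Let the entries of $E,A,C,L$ lie in $\mathbb Z[t]$. Let the integer $N\ge2$ bound $m,n,p,r$, the degrees of the entries and the bit lengths of their coefficients. There is an absolute integer constant $c$ such that, at every $\tau\in\mathbb R$, partial impulse observability at $\tau$ is equivalent to $(R_l)$ with $l=2^{N^c}$. Moreover, partial impulse observability of such systems is decidable.*

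**Proof.** Let $\|f\|$ be the sum of the moduli of the coefficients of $f\in\mathbb Z[t]$. Call $f$ *small* if $\deg f\le N^{O(1)}$ and $\|f\|\le2^{N^{O(1)}}$, with absolute implied constants. Derivatives of small polynomials are small. So are sums and products of $N^{O(1)}$ small polynomials, and determinants of order $N^{O(1)}$ with small entries.

Ranks over $K$ now equal ranks over $\mathbb Q(t)$. The selections in Lemma 3 can therefore be made independently of $\tau$, and they produce $Q$, $S$ and $\tilde D$ with small coefficients. Form each $G_i$ from the inverse of a nonsingular maximal submatrix of $A_i$. The $G_i$ then have small numerators and a small common denominator $d$. Hence $\alpha\le\kappa\deg d\le N^{O(1)}$.

Each step of (10) raises the power of $d$ in the denominators by at most two, and the degrees of the numerators by $N^{O(1)}$. Every nonzero entry $\omega$ of $\Lambda$ thus has $h(\omega)\le N^{O(1)}$. By Lemma 5(i), $\beta\le N^{O(1)}$.

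To bound $\mu$, we may assume $q\ge1$ and $a(\tau)=0$. The polynomial $a$ and the entries of $\Gamma$ are small. The recursion (13) and the expansion of $(a\partial)^j$ take at most $n$ steps, and each step adds $N^{O(1)}$ to degrees and to logarithms of norms. So the $c_j$, the minors $f_j$ and the coefficients of $\omega_i$ are small. In particular, $h(\omega_i)\le N^{O(1)}$.

Each coefficient $\gamma_j$ in $\chi_{\omega_i}$ is a Taylor coefficient at $\tau$ of a small polynomial, and hence the value at $\tau$ of another small polynomial. Since $|\tau|\le\|a\|$, we get $|\gamma_j|\le2^{N^{O(1)}}$. For a lower bound we use Liouville's inequality [13, §3.5]: if $a,f\in\mathbb Z[t]$, $a\ne0$ and $a(\tau)=0\ne f(\tau)$, then

$$
|f(\tau)|\ge\|f\|^{1-\deg a}\,\|a\|^{-\deg f}.
$$

The last nonzero coefficient $\gamma_J$ therefore satisfies $|\gamma_J|\ge2^{-N^{O(1)}}$. If $\chi_{\omega_i}(-k)=0$ with $k\ge1$, then $J\geq1$, and comparing the last term with the others gives

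$$
(k+J-1)\,|\gamma_J|\le\sum_{j<J}|\gamma_j|.
$$

Hence $\theta(\omega_i)\le2^{N^{O(1)}}$. By Lemma 5, $l(\tau)\le2^{N^c}$ for all $\tau$, and Remark 1 gives the first claim.

For the second claim, multiply one nonzero minor of maximal order of each matrix in Definition 4. This gives a computable nonzero polynomial that vanishes at every singular time. Test (d) at a rational number that is not a root. At each real root, test (c) with the bounds of Lemma 5. These are finitely many exact computations with real algebraic numbers, and they decide the property by Theorem 3. ∎

## 5. Illustrative examples

**Example 1** (The number (2) cannot be lowered). Let $0\le\rho\le n-1$ and $1\le\sigma\le n$, and put $k=\min\{\rho,n-\sigma\}$. Take the constant system

$$
\dot x_i=x_{i+1}\quad(1\le i\le k),\qquad \dot x_i=0\quad(k+2\le i\le\rho+1),
$$

with $y=(x_{k+2},\dots,x_{k+\sigma})^\top$ and $z=x_1$. If there are no equations or no measured outputs, use a zero row. Then $\operatorname{rank}E=\rho$ and $\operatorname{rank}\left[\begin{smallmatrix}C\\L\end{smallmatrix}\right]=\sigma$, so $l_*=k+2$.

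If $x$ is hidden and $x_1$ has a pole, then $\operatorname{pol}x_{i+1}=\operatorname{pol}x_i+1$ for $i\le k$. Hence $\operatorname{pol}x\ge k+1$. Such a vector is obtained from $x_1=s^{-1}$ and its derivatives. By Lemma 1, the test with $l_*-1$ blocks is passed, although the system is not partially impulse observable.

**Example 2** (The number (14) is attained). For integers $\kappa_0,\mu_0\ge1$ and $\alpha_0\ge0$, take $n=\kappa_0+1$ and

$$
\dot x_{i+1}=x_i\quad(1\le i<\kappa_0),\qquad \dot x_n=t^{\alpha_0}x_{\kappa_0},\qquad t\dot x_n=-\mu_0x_n,
$$

with $y=0$ and $z=x_n$. At $\tau=0$ this system has the form (7) with $Q$ and $S$ identity matrices. Here $P=0$, and

$$
(\kappa,\alpha,\mu,\beta)=(\kappa_0,\alpha_0,\mu_0,0).
$$

If $x$ is hidden and $x_n$ has a pole, then the last equation gives $\operatorname{pol}x_n=\mu_0$. The other equations give $\operatorname{pol}x_{\kappa_0}=\mu_0+1+\alpha_0$, and then

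$$
\operatorname{pol}x_1=\mu_0+\kappa_0+\alpha_0=l(0)-1.
$$

The exact solution with $x_n=s^{-\mu_0}$ is such a vector. Thus $l(0)$ is the least $l$ for which $(R_l)$ fails at $0$.

**Example 3** (Exponentially many blocks can be necessary). For $n\ge2$, take

$$
t\dot x_1=-x_n,\qquad 0=2x_i-x_{i+1}\quad(1\le i<n),\qquad y=0,\qquad z=x_1.
$$

All entries belong to $\{0,\pm1,2,t\}$. A vector is hidden exactly when $x_i\equiv2^{i-1}x_1$ modulo $\mathcal O$ for all $i$ and $x_1$ is hidden for (9) with $k=2^{n-1}$. So $(R_l)$ holds at every time for all $l\le2^{n-1}$, but the system is not partially impulse observable. The bound in Theorem 4 therefore cannot be replaced by a polynomial in $N$.

## 6. Conclusion

For descriptor systems with smooth coefficients, partial impulse observability at any given time is equivalent to one rank condition. At regular times, and hence for all constant systems, the number (2) of blocks is sufficient and cannot be lowered in general, and a Wong sequence criterion is available. At singular times the number (14) is sufficient. It can be arbitrarily large in fixed dimension, but for integer polynomial coefficients it is bounded in terms of the size of the data.
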